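\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\mb}{\mathbf}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}

\title{Fitting Subspaces to Arbitrary Points\\ under Massive Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N$ arbitrary points in the unit ball of $\R^m$ be observed in Gaussian noise of known covariance $(\sigma^2/m)\mb I$. We give an algorithm that assigns to each point its own $d$-dimensional subspace. In mean square, the noiseless points are as close to their subspaces as to the best union of $L$ subspaces of dimension $d$, up to an additive $\epsilon$. For fixed $\epsilon,\eta>0$, the algorithm needs a number of points polynomial in $m$ and $L$, runs in polynomial time, and tolerates $\sigma^2$ of order $m/(d^{1/2+\eta}\log^3N)$. In general no method tolerates $\sigma^2\gg m/\sqrt d$, and the points themselves cannot be estimated once $\sigma^2\gg m/d$. At the noise level tolerated by the algorithm we also obtain exact clustering and outlier detection, provided that the points are independent unit vectors satisfying small-ball and nondegeneracy conditions, the subspaces are separated, and $d$ is at least polylogarithmic in $N$.
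\end{abstract}

\section{Introduction}

Consider $N$ points in $\R^m$, some of which lie in or near unknown subspaces $S_1,\dots,S_L$ of dimension at most $d$. Each point has norm at most one and is observed in Gaussian noise of total variance $\sigma^2$. We would like to find the subspace that belongs to each point, and to recognize the points that belong to none. This is the noisy subspace clustering problem; see \cite{vidal} for a survey. We ask how much noise an efficient algorithm can tolerate, and whether the answer depends on how the points are distributed in their subspaces.

Most guarantees take the points to be uniform on the unit spheres of the $S_l$. In this model, sparse subspace clustering (SSC) \cite{ssc} was analyzed without noise in \cite{sc}, and its robust version (RSSC) for bounded $\sigma$ in \cite{rssc}. Heckel and B\"olcskei \cite{hb,hb2} showed that thresholding-based subspace clustering (TSC) can work even when the noise is much stronger than the signal. Their condition requires affinities of order at most $1/\log N$ and, for large $\sigma$, reads
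\begin{equation}\label{eq:tsc}
\sigma^2\lesssim\sqrt{m/(d\log N)}.
\end{equation}
Wang and Xu \cite{wx} allow deterministic points under a condition on inradii and incoherence, but do not go beyond the scale $\sqrt{m/d}$. The algebraic method of \cite{chandra} treats small perturbations of nondegenerate configurations. A recent analysis of the global optimum of the $K$-subspaces objective \cite{lwb} assumes Gaussian points and bounded $\sigma$.

Higher moments give stronger conclusions for special distributions. Sum-of-squares methods recover subspaces from certifiably hypercontractive inliers \cite{bk}, and they cluster well-separated centered Gaussians in time $m^{O(1)}f(L)$ for a rapidly growing $f$ \cite{abbks}. For mixtures of spherical Gaussians, Liu and Li \cite{ll} showed how to use moments of growing order in polynomial time, by compressing them onto nested subspaces; see also \cite{dk,dd}. That technique is the closest to ours. It relies on moment tensors whose rank is at most the number of components, and arbitrary points near a union of subspaces have no such structure.

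\paragraph*{Contributions:}
We show that, given polynomially many points, nearly the largest possible noise level can be handled in polynomial time with no assumption on the points or on the subspaces. For fixed $\epsilon,\eta>0$ and
\[
\sigma^2\lesssim\frac{m}{d^{1/2+\eta}\log^3N},
\]
our algorithm gives each point a subspace of dimension $d$, and these fit the \emph{noiseless} points within $\epsilon$ of the best union of $L$ such subspaces (Thm.~\ref{thm:main} and Cor.~\ref{cor:union}). The gain over \eqref{eq:tsc} is a factor of nearly $\sqrt m$, and the scale $m/\sqrt d$ cannot be exceeded (Thm.~\ref{thm:converse}). The result covers noise levels at which the points themselves cannot be estimated. Different points may receive different subspaces, so it is not yet a clustering. Under small-ball, nondegeneracy and separation conditions, and for $d$ at least polylogarithmic in $N$, we turn it into exact clustering and outlier detection (Thm.~\ref{thm:cluster}). The distributions may then be unknown and differ from point to point, and the affinity may be any constant below one. Throughout, $\sigma$ is known and all points, outliers included, carry the Gaussian noise. The polynomials have large degree, so the results are theoretical and we report no experiments.

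Several ingredients are borrowed. We split an observation into independent views \cite{thinning,dd} and run matrix multiplicative weights \cite{trw}, as in online learning of quantum states \cite{achkn}. We test a prediction against its own best response, as in \cite{oi}. Tensors are stored as tensor trains \cite{oseledets,ll}, truncated sequentially much as in \cite{product}, and found by resampling in the manner of Goldreich and Levin \cite{gl,km}. The new step is Lemma~\ref{lem:train}. It uses these tools and a perceptron \cite{novikoff} to learn, from noisy points alone, a substitute for testing against the unknown subspaces.

\paragraph*{Notation:}
Vectors and matrices are set in boldface, $[N]=\{1,\dots,N\}$, and logarithms are natural. The orthogonal projector onto $S$ is $\mb P_S$, and $\mb P_l=\mb P_{S_l}$. The symmetric $m\times m$ matrices with the trace inner product form the space $\HH$. The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|_{2\to2}$ the spectral norm. We put
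\[
\dn{\mb B}=\max\{\|\mb B\|_{2\to2},\ \|\mb B\|/\sqrt d\},
\]
so that $\dn{\mb P_S}\le1$ when $\dim S\le d$. For $F\in\HH^{\otimes(k+1)}$, the matrix $F(\mb Z_1,\dots,\mb Z_k)\in\HH$ is obtained by contracting the first $k$ factors of $F$ with $\mb Z_1,\dots,\mb Z_k$. Running times count real arithmetic operations, with Gaussian sampling, elementary functions and eigendecompositions as primitives.

\section{Problem statement and the TSF algorithm}

Let $\mb y_1,\dots,\mb y_N\in\R^m$ satisfy $\|\mb y_j\|\le1$. We observe
\[
\mb x_j=\mb y_j+\mb e_j,\qquad \mb e_j\ \text{i.i.d.}\ \mathcal N(\mb 0,(\sigma^2/m)\mb I),
\]
and must return subspaces $\hat S_1,\dots,\hat S_N$ of dimension at most $d$, where $1\le d\le m$. Quality is measured on the noiseless points by
\[
\cost(\mb y,S)=\dist^2(\mb y,S)+\lambda\dim S .
\]
The basic case is $\lambda=0$. A positive $\lambda$ will let us handle unknown and unequal dimensions.

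\begin{definition}
The subspaces $\hat S_j$ have the $(\epsilon,\beta)$-fitting property if, for every subspace $S$ of dimension at most $d$,
\[
\big|\{j\in[N]\colon \cost(\mb y_j,\hat S_j)>\cost(\mb y_j,S)+\epsilon\}\big|\le\beta N .
\]
\end{definition}

Thus no sizable group of points would gain by moving to a common subspace. A requirement of the same form appears in proportionally fair clustering \cite{fair}.

If $\mb x\sim\mathcal N(\mb y,s^2\mb I)$ and $\mb g_1,\dots,\mb g_J$ are independent standard Gaussian vectors with average $\bar{\mb g}$, then the vectors $\mb x+s\sqrt J(\mb g_i-\bar{\mb g})$ are jointly Gaussian and uncorrelated. They are therefore i.i.d.~$\mathcal N(\mb y,Js^2\mb I)$. We call them \emph{views} of $\mb y$. Our algorithm, thresholding-based subspace fitting (TSF), proceeds in rounds and uses new views in each round.

\medskip
{\bf The TSF algorithm.} The parameters $\gamma,T,k,M$ are specified below.

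{\bf Step 1:} Split every $\mb x_j$ into $2k+1$ views for each of $T$ rounds. Each view has covariance $\tau^2\mb I$, where $\tau^2=T(2k+1)\sigma^2/m$. Give every point a state $\mb H\in\HH$, initially $\mb 0$.

{\bf Step 2:} In each round, first train tensors $F_1,\dots,F_M\in\HH^{\otimes(k+1)}$ on a random subsample of the points, as described in Appendix~A. Then do the following for every point.
\begin{enumerate}
\item[(a)] Put $\bm\rho=e^{\mb H}/(1+\tr e^{\mb H})$. Keep those of the $d$ largest eigenvalues of $\bm\rho$ that exceed $\lambda$, and let $\hat S$ be the span of the corresponding eigenvectors.
\item[(b)] From views $\mb v_0,\dots,\mb v_k$ of this round, form $\mb Z_i=\mb v_i\mb v_i^T-\tau^2\mb I-\bm\rho$. The other $k$ views are used only in training. The \emph{candidates} are $-\mb P_{\hat S}$ and the matrices $F_t(\mb Z_1,\dots,\mb Z_k)$, $t\in[M]$.
\item[(c)] If some candidate $\mb D$ satisfies $\ip{\mb D}{\mb Z_0}>\gamma\dn{\mb D}$, take the first such $\mb D$ and add $(\gamma/4)\mb D/\dn{\mb D}$ to $\mb H$. Otherwise call the round \emph{quiet} for this point.
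\end{enumerate}

{\bf Step 3:} For each point, return the subspace $\hat S$ of its first quiet round, or of the last round if none is quiet.

\medskip
The matrix $\bm\rho$ is a running guess for $\mb y\mb y^T$. It need not be accurate in norm. It only has to be accurate when tested against $\mb P_{\hat S}$ and against the competitor $\mb P_S$. The algorithm can carry out the first test but not the second, since $S$ is unknown. The tensors are trained so that, for almost every point on which $\mb P_S$ would expose an error, some candidate exposes one too.

\paragraph*{Choice of parameters:}
Given $\epsilon,\beta\in(0,1/2]$ and $\eta\in(0,1]$, set
\[
\kappa=2(d/\epsilon)^{\eta/4},\qquad \gamma=\frac{\epsilon}{16\kappa},\qquad T=\lceil16\gamma^{-2}\log(m+1)\rceil+1 .
\]
Let $k$ be the smallest odd positive integer with $\kappa^{k+1}\ge16T/\beta$, and put
\[
R=5m2^k,\qquad M=\big\lceil49R^2\big(d/(4\gamma^2)\big)^{k+1}\big\rceil .
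\]

\section{Performance guarantees}

In the main result the $\mb y_j$ are deterministic. Probabilities refer to the noise and to the randomness of the algorithm.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\epsilon,\beta\in(0,1/2]$, $\eta\in(0,1]$ and $\lambda\ge0$, and let $\mb y_1,\dots,\mb y_N$ be arbitrary points in the unit ball of $\R^m$. Suppose that $\sigma$ is known and
\begin{equation}\label{eq:cond}
N\ge\Big(\frac m{\epsilon\beta}\Big)^{C/\eta},\qquad
\sigma^2\le\sigma_*^2:=\frac{c\,\epsilon^5\,m}{d^{1/2+\eta}\log^3N}.
\end{equation}
Then TSF uses at most $N(m/(\epsilon\beta))^{C/\eta}$ operations, and its output has the $(\epsilon,\beta)$-fitting property with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

\begin{corollary}\label{cor:union}
Let the assumptions of Thm.~\ref{thm:main} hold with $\lambda=0$ and $\beta=\epsilon/L$. With probability at least $1-\beta$,
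\[
\frac1N\sum_{j}\dist^2(\mb y_j,\hat S_j)\le\min_{\substack{S_1,\dots,S_L\\ \dim S_l\le d}}\ \frac1N\sum_j\min_{l}\dist^2(\mb y_j,S_l)+2\epsilon .
\]
\end{corollary}
\begin{proof}
Apply the fitting property to each $S_l$ of an optimal family. At most $L\beta N=\epsilon N$ points are exceptional, and each has cost at most one.
\end{proof}

The following elementary converse identifies the two relevant noise scales.

\begin{theorem}\label{thm:converse}
Let $m\ge Ld$, let $S_1,\dots,S_L$ be spanned by disjoint sets of $d$ coordinate vectors, and put $\theta=m/(d\sigma^2)$. Draw the $\mb y_j$ independently, by choosing a uniform label $l_j\in[L]$ and then independent uniform entries $\pm1/\sqrt d$ in $S_{l_j}$. The following hold for every $j$ and every procedure, even one that knows the $S_l$.
\begin{enumerate}
\item[i.] Any estimate $\hat{\mb y}_j$ satisfies $\E\|\hat{\mb y}_j-\mb y_j\|^2\ge1-\theta-\theta^2$.
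\item[ii.] If $\theta\sqrt d\le1$, any $\hat S_j$ of dimension at most $d$ satisfies $\E\dist^2(\mb y_j,\hat S_j)\ge1-1/L-3\theta\sqrt d$.
\item[iii.] If $\theta\sqrt d\le1$, any guess of $l_j$ is correct with probability at most $1/L+\theta\sqrt d/2$. This remains true if the $\mb y_j$ are instead uniform on the unit spheres of the $S_{l_j}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

\paragraph*{Small noise:}
For $\sigma=0$ the fitting property is easy to achieve, since $\hat S_j$ may be chosen from $\mb y_j$ alone. Such a choice says nothing about the $S_l$. Noise rules it out, because for large $\sigma$ the observation $\mb x_j$ is nearly orthogonal to $\mb y_j$. In Sec.~\ref{sec:cluster} we add noise on purpose for this reason.

\paragraph*{Massive noise:}
By part~i of Thm.~\ref{thm:converse}, estimating the points becomes impossible in general when $\sigma^2\gg m/d$. By part~ii, fitting subspaces becomes impossible when $\sigma^2\gg m/\sqrt d$, already for $L=2$. For fixed $\epsilon$, Thm.~\ref{thm:main} reaches the second scale up to a factor of order $d^\eta\log^3N$. Choosing $\eta=1/\log(ed)$ leaves only logarithmic factors, at the price of quasi-polynomial time and sample size. We do not know whether the factor $d^\eta$ can be removed in polynomial time.

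\paragraph*{Comparison of TSF with TSC and RSSC:}
TSC compares two noisy points. Their inner product has a signal of size $1/\sqrt d$ and a noise term of size $\sigma^2/\sqrt m$, which leads to \eqref{eq:tsc}. TSF compares one noisy point with a learned matrix $\mb D$ normalized to $\dn{\mb D}=1$. The noise in that test has size $\tau+\tau^2\sqrt d$, which leads to the scale $m/\sqrt d$. Unlike the results for TSC and RSSC, Thm.~\ref{thm:main} involves neither a sampling distribution nor an affinity. Those algorithms, on the other hand, need far fewer points and are far cheaper to run.

\section{Clustering and outlier detection}\label{sec:cluster}

Clusters of arbitrary points are not identifiable. For instance, points on coordinate axes can be grouped into $d$-dimensional subspaces in many ways. We exclude this by a small-ball condition.

\begin{definition}
Let $\nu\in(0,1]$ and $r\in[d]$. A random unit vector $\mb y\in S$ is $(\nu,r)$-spread in $S$ if $\PP[\|\mb P_E\mb y\|\le\nu]\le e^{-r}$ for every $r$-dimensional subspace $E\subseteq S$. A random unit vector $\mb y$ is a $(\nu,r)$-outlier if $\PP[\dist(\mb y,S')\le\nu]\le e^{-r}$ for every subspace $S'$ of dimension at most $d$.
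\end{definition}

\begin{theorem}\label{thm:cluster}
Let $S_1,\dots,S_L$ have dimensions $d_l\in[d]$, and let $[N]$ be partitioned into $\X_1,\dots,\X_L,\mathcal O$. Let the $\mb y_j$ be independent of each other and of the noise, with $\mb y_j$ being $(\nu,r)$-spread in $S_l$ for $j\in\X_l$ and a $(\nu,r)$-outlier for $j\in\mathcal O$. Suppose that, for some $w>0$, all $l$, and all $l'\ne l$,
\begin{equation}\label{eq:sep}
\frac1N\sum_{j\in\X_l}\E[\mb y_j\mb y_j^T]\succeq w\mb P_l,\qquad \|\mb P_l-\mb P_{l'}\|^2>720\,r .
\end{equation}
Let $\eta\in(0,1]$, put $\epsilon=(\nu r/(4d))^2$, and define $\sigma_*$ by \eqref{eq:cond}. Suppose further that
\begin{equation}\label{eq:cond2}
N\ge\Big(\frac m{\epsilon w}\Big)^{C_1/\eta},\qquad \sigma^2\le\frac{\sigma_*^2}4,\qquad r\ge\frac{2m}{\sigma_*^2},
\end{equation}
where $C_1$ is an absolute constant. Then a polynomial-time algorithm, given $\sigma,d,r,\nu,w,\eta$, recovers $L$, the $d_l$, the set $\mathcal O$ and the sets $\X_l$ exactly (up to relabeling), with probability at least $1-1/m$. On the same event it returns subspaces $\tilde S_l$ with $\|\mb P_{\tilde S_l}-\mb P_l\|_{2\to2}\le\epsilon$.
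\end{theorem}

The proof is in Appendix~C. We first raise the noise level to $\sigma_*$. The algorithm then learns so little about any single point that it can only fit that point by covering most of its subspace. Limiting information in order to prevent overfitting is a familiar principle in adaptive data analysis \cite{rz}.

To interpret the assumptions, recall from \cite[Lemma~2.2]{dg} that if $\mb y$ is uniform on the unit sphere of an $n$-dimensional space and $E$ is an $r$-dimensional subspace of it, then $\PP[\|\mb P_E\mb y\|^2\le tr/n]\le(et)^{r/2}$ for $t<1$. Hence every distribution on the unit sphere of $S_l$ whose density with respect to the uniform one is at most $K^d$ is $(\nu,r)$-spread, with $\nu^2=e^{-3}K^{-2d/r}r/d$. Such a distribution can be very far from uniform. For example, take \emph{arbitrary} unit vectors in $S_l$, add to each a uniform vector from the ball of radius $\mu$ in $S_l$, and normalize. Comparing volumes gives $K=1+1/\mu$, and each point has second moment at least $\mb P_l/(K^2(d+2))$. Likewise, a uniform unit vector in $\R^m$ is a $(\nu,r)$-outlier if $m\ge2d$ and $\nu^2\le e^{-3}/2$.

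Now let all $d_l=d$, so that $\|\mb P_l-\mb P_{l'}\|^2=2d(1-\mathrm{aff}^2(S_l,S_{l'}))$ for the affinity used in \cite{hb}. Fix $K$, fix $\eta\le1/8$, and let the affinities be at most a constant $a<1$. With $r=\lfloor(1-a^2)d/400\rfloor$, the last two conditions in \eqref{eq:cond2} hold if
\[
\sigma^2\le\frac{c'm}{d^{1/2+\eta}\log^3N},\qquad d\ge C'\log^8N,
\]
where $c'$ and $C'$ depend only on $K$ and $a$. By part~iii of Thm.~\ref{thm:converse}, this noise level is optimal up to a factor of order $d^\eta\log^3N$, even for uniform points. The inliers may form an inverse-polynomial fraction of the data. Cond.~\eqref{eq:sep} also admits nested subspaces of sufficiently different dimensions.

\section*{Appendix A: Proof of Thm.~\ref{thm:main}}

Put $Q=m/(\epsilon\beta)$. Call a quantity \emph{moderate} if it is at most $Q^{O(1/\eta)}$, where implied constants are absolute and do not depend on $c$ or $C$. We choose $C$ last, so we may assume that $N$ exceeds each moderate expression that appears below.

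We have $T=Q^{O(1)}$ and $\kappa^{k+1}\le16\kappa^2T/\beta=Q^{O(1)}$. Since $\kappa\ge2$ and $d/\epsilon\le\kappa^{4/\eta}$, it follows that $k=O(\log Q)$ and that $(d/\gamma)^{k+1}$, $R$ and $M$ are moderate. Moreover, $T(2k+1)=O(\gamma^{-2}\log^2N)$ and $\gamma^4\ge32^{-4}\epsilon^5d^{-\eta}$. We can therefore fix $c\le1/100$ so that \eqref{eq:cond} implies
\begin{equation}\label{eq:tau}
\tau^2\le\frac{\gamma^2}{100\sqrt d\,\log N}.
\end{equation}

In Steps 1--4, a \emph{sample} is a point $\mb y$ drawn uniformly from $\mb y_1,\dots,\mb y_N$, equipped with new independent views and passed through the rounds that have already been trained. Everything trained so far is regarded as fixed. Step~5 replaces samples by data points.

\paragraph*{Step 1: Moments and tails.}
Let $\mb v=\mb y+\tau\mb g$ with $\mb g$ standard Gaussian, and let $\mb B\in\HH$. Then
\[
\Delta:=\ip{\mb B}{\mb v\mb v^T-\tau^2\mb I-\mb y\mb y^T}=2\tau\,\mb y^T\mb B\mb g+\tau^2(\mb g^T\mb B\mb g-\tr\mb B)
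\]
has mean zero and variance at most $(4\tau^2+2\tau^4)\|\mb B\|^2$. A scalar standard Gaussian $g$ satisfies $\log\E e^{t(g^2-1)}\le t^2/(1-2|t|)$ for $|t|<1/2$. Diagonalizing $\mb B$ and applying Chernoff's bound to each of the two terms \cite[Sec.~2.4]{blm} gives, for $\dn{\mb B}\le1$ and $u>0$,
\begin{equation}\label{eq:tail}
\PP\big[|\Delta|>2\tau\sqrt{2u}+2\tau^2(\sqrt{du}+u)\big]\le4e^{-u}.
\end{equation}

Fix a round. For a sample, let $\omega=(\mb y,\mb H)$ at the start of the round, and put $\mb G=\mb y\mb y^T-\bm\rho$. The $2k+1$ views of the round give matrices $\mb Z_0,\dots,\mb Z_k,\mb Z_1',\dots,\mb Z_k'$, which conditionally on $\omega$ are i.i.d.~with mean $\mb G$. From \eqref{eq:tau} and \eqref{eq:tail} with $u=\log N$,
\begin{equation}\label{eq:test}
\PP\big[|\ip{\mb B}{\mb Z_i-\mb G}|>\tfrac\gamma2\dn{\mb B}\ \big|\ \omega\big]\le4/N .
\end{equation}
Both $\mb y\mb y^T$ and $\bm\rho$ are positive semidefinite with trace at most one, so $\|\mb G\|^2\le2$. Hence $\E[\ip{\mb B}{\mb Z_i}^2\mid\omega]\le4\|\mb B\|^2$. Write $Z_{\le s}=\mb Z_1\otimes\dots\otimes\mb Z_s$, and define $Z'_{\le s}$ likewise. The conditional second-moment operator of $Z_{\le s}$ is the $s$th tensor power of that of $\mb Z_1$, so
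\begin{equation}\label{eq:second}
\E[\ip a{Z_{\le s}}^2\mid\omega]\le4^s\|a\|^2\qquad\text{for all }a\in\HH^{\otimes s}.
\end{equation}
Finally, $1+\|\mb Z_0\|\le4+2\tau^2\|\mb g\|^2+\tau^2\sqrt m$, which gives
\begin{equation}\label{eq:fourth}
\E[(1+\|\mb Z_0\|)^4\mid\omega]\le(5m)^4 .
\end{equation}

\paragraph*{Step 2: Compressing a correlation tensor.}
A \emph{chain} consists of $W_0=\R$ and subspaces $W_s\subseteq W_{s-1}\otimes\HH$, $s\in[k]$. Let $\Pi_s$ be the projector of $\HH^{\otimes s}$ onto $W_s$, and let $\Pi$ be the projector of $\HH^{\otimes(k+1)}$ onto $W_k\otimes\HH$. We store an orthonormal basis of $W_s$ by its coordinates in the product basis of $W_{s-1}\otimes\HH$. Since
\[
\Pi_sZ_{\le s}=\Pi_s\big((\Pi_{s-1}Z_{\le s-1})\otimes\mb Z_s\big),
\]
the coordinates of $\Pi_sZ_{\le s}$ can be computed recursively. So if the $W_s$ have moderate dimension, any $F\in W_k\otimes\HH$ can be stored and evaluated at moderate cost. When a space is enlarged, we extend its basis and pad stored coordinates with zeros.

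\begin{lemma}\label{lem:gl}
Let $\mb Y=f(\mb Z_0,\dots,\mb Z_k)\in\HH$, where $f$ can be evaluated at moderate cost and always satisfies $\|\mb Y\|\le1+\|\mb Z_0\|$. Then $\Gamma=\E[Z_{\le k}\otimes\mb Y]$ has norm at most $R$. Given a chain of moderate dimension, one can enlarge each $W_s$ by at most $R^2M^2$ dimensions and compute $\hat\Gamma\in W_k\otimes\HH$, using moderately many samples and operations, so that with probability at least $1-\beta/(3TM)$ the new chain satisfies
\begin{align}
\|\hat\Gamma-\Pi\Gamma\|&\le1/M,\label{eq:gl1}\\
|\ip{\Gamma-\Pi\Gamma}{\mb B^{\otimes(k+1)}}|&\le2^{k+1}\|\mb B\|^{k+1}/M\qquad\text{for all }\mb B\in\HH.\label{eq:gl2}
\end{align}
\end{lemma}

\begin{proof}
For $s\in[k]$ let
\[
\Lambda_s=\E[Z_{\le s}\otimes\mb Y\mid\omega,\mb Z_0,\mb Z_{s+1},\dots,\mb Z_k].
\]
For $A\in\HH^{\otimes(s+1)}$, \eqref{eq:second} gives $\E[\|A(\mb Z_1,\dots,\mb Z_s)\|^2\mid\omega]\le4^s\|A\|^2$. By Cauchy--Schwarz, $\ip{\Lambda_s}A\le2^s\|A\|(1+\|\mb Z_0\|)$, and so $\|\Lambda_s\|\le2^s(1+\|\mb Z_0\|)$. In particular $\|\Gamma\|=\|\E\Lambda_k\|\le R$.

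Regard $\Lambda_s$ as a linear map from $\HH$ to $\HH^{\otimes s}$ and put $\mb A_s=\E[\Lambda_s\Lambda_s^T]$. This operator is positive semidefinite with trace at most $R^2$. Let $\mb Y^{(s)}$ be the value of $f$ when $\mb Z_1,\dots,\mb Z_s$ are replaced by $\mb Z_1',\dots,\mb Z_s'$. Under the conditioning that defines $\Lambda_s$, the pairs $(Z_{\le s},\mb Y)$ and $(Z'_{\le s},\mb Y^{(s)})$ are i.i.d. Therefore
\[
\ip a{\mb A_sa'}=\E\big[\ip a{Z_{\le s}}\ip{a'}{Z'_{\le s}}\ip{\mb Y}{\mb Y^{(s)}}\big].
\]
For unit $a,a'$, the variable on the right is observable and has second moment at most $R^4$, by \eqref{eq:second}, \eqref{eq:fourth} and independence given $\omega$.

We treat $s=1,\dots,k$ in turn. Let $V_s=W_{s-1}\otimes\HH$, with $W_{s-1}$ already enlarged. Estimate the compression of $\mb A_s$ to $V_s$ by a symmetrized average over $n$ new samples. The mean squared Frobenius error is at most $(\dim V_s)^2R^4/n$. By Markov's inequality, a moderate $n$ makes the error at most $M^{-2}$, except with probability $\beta/(3TM(k+1))$. Add to $W_s$ the eigenvectors of the estimate with eigenvalue above $2M^{-2}$. If the estimate is accurate, the trace bound and Weyl's inequality show that there are at most $R^2M^2$ of them; we never add more than this number. Accuracy also gives
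\begin{equation}\label{eq:discard}
\ip a{\mb A_sa}\le3M^{-2}\|a\|^2\qquad\text{for all }a\in V_s\text{ orthogonal to }W_s .
\end{equation}
Once $W_k$ is fixed, each coordinate of $\Pi\Gamma$ is the mean of an observable variable with second moment at most $R^2$. One more moderate average gives \eqref{eq:gl1}, with the same failure probability.

It remains to prove \eqref{eq:gl2}. Put $a_s=(\Pi_{s-1}\mb B^{\otimes(s-1)})\otimes\mb B-\Pi_s\mb B^{\otimes s}$. This is the projection of $\mb B^{\otimes s}$ onto the orthogonal complement of $W_s$ in $V_s$, so $\|a_s\|\le\|\mb B\|^s$. Telescoping gives
\[
\mb B^{\otimes(k+1)}-\Pi\mb B^{\otimes(k+1)}=\sum_{s=1}^ka_s\otimes\mb B^{\otimes(k+1-s)} .
\]
By Cauchy--Schwarz, \eqref{eq:second} and \eqref{eq:discard},
\[
|\ip\Gamma{a_s\otimes\mb B^{\otimes(k+1-s)}}|
=\Big|\E\Big[\ip{\Lambda_s^Ta_s}{\mb B}\prod_{i=s+1}^k\ip{\mb B}{\mb Z_i}\Big]\Big|
\le\frac{\sqrt3\,2^{k-s}}M\|\mb B\|^{k+1}.
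\]
Summing over $s$ proves \eqref{eq:gl2}.
\end{proof}

\paragraph*{Step 3: Training one round.}
For $\mb D\in\HH$, choose $\mb U(\mb D)\in\HH$ with
\[
\ip{\mb U(\mb D)}{\mb D}=\dn{\mb D},\qquad |\ip{\mb U(\mb D)}{\mb B}|\le\dn{\mb B}\ \text{ for all }\mb B,\qquad\|\mb U(\mb D)\|\le1 .
\]
One can take $\mb U(\mb 0)=\mb 0$. Otherwise take $\pm\mb u\mb u^T$ for a suitable unit eigenvector $\mb u$ of $\mb D$, or $\mb D/(\sqrt d\|\mb D\|)$, according to which term attains $\dn{\mb D}$.

Training starts with $W_1=\dots=W_k=\{0\}$ and $F_1=0$. For $t=1,\dots,M$, write $\mb D_t=F_t(\mb Z_1,\dots,\mb Z_k)$, and let $\chi_t$ be the indicator of the event that $\ip{\mb D_i}{\mb Z_0}\le\gamma\dn{\mb D_i}$ for all $i\le t$. Apply Lemma~\ref{lem:gl} to the current chain and to
\[
\mb Y_t=\chi_t\,\big(\mb Z_0-\gamma\mb U(\mb D_t)\big).
\]
Call the resulting tensors $\Gamma_t$ and $\hat\Gamma_t$, and set $F_{t+1}=F_t+\hat\Gamma_t$. The chain only grows, so all tensors computed so far lie in the current $W_k\otimes\HH$. Its dimensions never exceed $R^2M^3$. Thus a single moderate bound covers the cost of every call.

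\begin{lemma}\label{lem:train}
If all $M$ calls of Lemma~\ref{lem:gl} succeed, then for every $\mb B$ with $\dn{\mb B}\le1$ a new sample satisfies
\[
\PP\big[\text{the round is quiet and }|\ip{\mb B}{\mb G}|\ge\epsilon/4\big]\le\frac\beta{4T}.
\]
\end{lemma}

\begin{proof}
Put $F^*=\mb B^{\otimes(k+1)}$, so that $\|F^*\|\le d^{(k+1)/2}$. We bound the average of $\ip{\Gamma_t}{F^*}$ from both sides.

By the definition of $\chi_t$,
\[
\ip{\Gamma_t}{F_t}=\E\big[\chi_t(\ip{\mb D_t}{\mb Z_0}-\gamma\dn{\mb D_t})\big]\le0 .
\]
Since $\Pi F_t=F_t$, \eqref{eq:gl1} gives $\ip{\hat\Gamma_t}{F_t}\le\|F_t\|/M$. Also $\|\hat\Gamma_t\|\le2R$, so $\|F_t\|\le2RM$. Hence $\|F_{t+1}\|^2\le\|F_t\|^2+8R^2$ and $\|F_{M+1}\|\le3R\sqrt M$. With \eqref{eq:gl1}, \eqref{eq:gl2} and the choice of $M$, we get
\begin{equation}\label{eq:upper}
\frac1M\sum_{t=1}^M\ip{\Gamma_t}{F^*}\le\frac{\ip{F_{M+1}}{F^*}}M+\frac{2^{k+2}\|F^*\|}M\le\frac{7R\,d^{(k+1)/2}}{\sqrt M}\le(2\gamma)^{k+1}.
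\end{equation}

For the lower bound, put $z=\ip{\mb B}{\mb G}$, $z_i=\ip{\mb B}{\mb Z_i}$ and
\[
\psi=\prod_{i=0}^kz_i-\gamma\prod_{i=1}^k|z_i| .
\]
As $|\ip{\mb U(\mb D_t)}{\mb B}|\le1$, we have $\ip{\Gamma_t}{F^*}\ge\E[\chi_t\psi]$. Let $\mathcal E$ be the event that $|z_i-z|\le\gamma/2$ for $i=0,\dots,k$. On $\mathcal E$ the following hold.
\begin{itemize}
\item If $|z|<3\gamma/2$, then all $|z_i|\le2\gamma$, so $\psi\ge-2(2\gamma)^{k+1}$.
\item If $|z|\ge3\gamma/2$, the $z_i$ have a common sign and $|z_i|\ge\gamma$. Since $k+1$ is even, $\psi=(|z_0|-\gamma)\prod_{i\ge1}|z_i|\ge0$.
\item If moreover $|z|\ge\epsilon/4=4\kappa\gamma$, the same formula gives $\psi\ge(2\kappa\gamma)^{k+1}$.
\end{itemize}
We have $|z|\le2$, and the conditional variance of $z_i$ is at most $4\tau^2+2\tau^4d\le1$. So $(\E\psi^2)^{1/2}\le2\cdot3^{k+1}$, and \eqref{eq:test} gives
\[
\E[|\psi|1_{\mathcal E^c}]\le2\cdot3^{k+1}\sqrt{4(k+1)/N}\le(2\gamma)^{k+1}.
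\]
Let $p=\PP[\chi_M=1,\ |z|\ge\epsilon/4]$. Since $\chi_t\ge\chi_M$, these bounds show that
\[
\ip{\Gamma_t}{F^*}\ge(2\gamma)^{k+1}(\kappa^{k+1}p-3)\qquad\text{for every }t .
\]
Comparing with \eqref{eq:upper} yields $p\le4\kappa^{-(k+1)}\le\beta/(4T)$. In a quiet round $\chi_M=1$, which proves the lemma.
\end{proof}

\paragraph*{Step 4: Combining the rounds.}
With probability at least $1-\beta/3$, all $TM$ calls of Lemma~\ref{lem:gl} succeed. Assume this, and pass a new sample through all rounds. Given $\omega$, the candidates of a round are independent of $\mb Z_0$. By \eqref{eq:test}, except with probability $4T(M+1)/N\le\beta/8$, every candidate in every round satisfies
\begin{equation}\label{eq:valid}
|\ip{\mb D}{\mb Z_0-\mb G}|\le\tfrac\gamma2\dn{\mb D}.
\end{equation}

Assume \eqref{eq:valid} and consider
\[
\Phi(\mb H)=\log(1+\tr e^{\mb H})-\mb y^T\mb H\mb y .
\]
This function is nonnegative because $\|\mb y\|\le1$, and $\Phi(\mb 0)=\log(m+1)$. If $\|\mb D\|_{2\to2}\le1$ and $0\le h\le1$, then $e^{h\mb D}\preceq(1+h^2)\mb I+h\mb D$. The Golden--Thompson inequality $\tr e^{\mb H+h\mb D}\le\tr(e^{\mb H}e^{h\mb D})$ then gives
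\[
\Phi(\mb H+h\mb D)\le\Phi(\mb H)-h\ip{\mb D}{\mb G}+h^2 .
\]
An update has $h=\gamma/4$, and its normalized candidate satisfies $\ip{\mb D}{\mb G}\ge\gamma/2$ by \eqref{eq:valid}. It therefore lowers $\Phi$ by at least $\gamma^2/16$. So there are fewer than $T$ updates, and some round is quiet.

Fix $S$ with $\dim S\le d$, and consider the first quiet round. The candidate $-\mb P_{\hat S}$ was rejected, so \eqref{eq:valid} gives $-\ip{\mb P_{\hat S}}{\mb G}\le3\gamma/2$. By Lemma~\ref{lem:train} and a union bound over the rounds, $\ip{\mb P_S}{\mb G}<\epsilon/4$ outside an event of probability $\beta/4$. By Ky Fan's principle, $\hat S$ maximizes $\ip{\mb P_{S'}}{\bm\rho}-\lambda\dim S'$ over all $S'$ of dimension at most $d$. Hence
\begin{align*}
\cost(\mb y,\hat S)-\cost(\mb y,S)
&=\ip{\mb P_S-\mb P_{\hat S}}{\bm\rho}+\lambda(\dim\hat S-\dim S)+\ip{\mb P_S-\mb P_{\hat S}}{\mb G}\\
&\le\epsilon/4+3\gamma/2\le\epsilon/2 .
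\end{align*}
We have shown that, after successful training, every $S$ of dimension at most $d$ satisfies
\begin{equation}\label{eq:pop}
\PP[\cost(\mb y,\hat S)>\cost(\mb y,S)+\epsilon/2]\le3\beta/8 .
\end{equation}

\paragraph*{Step 5: From samples to the data set.}
Training uses a moderate number $N_0$ of samples in total. The algorithm draws $N_0$ independent uniform indices in advance and uses the corresponding data points. The indices are distinct except with probability $N_0^2/N\le\beta/3$.

Compare this with an ideal run, in which each training draw has its own views and all $N$ points are then processed with further independent views. The two runs can be coupled so that, when the indices are distinct, they train the same tensors and give the same output on all points not used in training.

Choose an $(\epsilon/2)$-net, in spectral norm, of the projectors of rank at most $d$, consisting of at most $(5/\epsilon)^{m^2}$ such projectors. In the ideal run, the $N$ outputs are independent given the training. By \eqref{eq:pop} and Hoeffding's inequality, after successful training each net element beats $\hat S_j$ by more than $\epsilon/2$ for at most $\beta N/2$ indices $j$, except with total probability
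\[
(5/\epsilon)^{m^2}e^{-\beta^2N/32}\le\beta/3 .
\]
Projectors at spectral distance less than one have equal rank. So replacing $S$ by its nearest net element changes each cost by at most $\epsilon/2$. Counting the $N_0\le\beta N/2$ training points as exceptions gives the fitting property, with total failure probability at most $\beta$. Training has moderate cost, as does the processing of each point. This completes the proof. \qed

\section*{Appendix B: Proof of Thm.~\ref{thm:converse}}

The other observations are independent of $(l_j,\mb y_j,\mb x_j)$. We condition on them and on the randomness of the procedure, and drop the index $j$. Put $s^2=\sigma^2/m$, so that $\theta=1/(ds^2)$.

Given $\mb x$ and $l$, the entries of $\mb y$ in $S_l$ are independent, with means $\mu_i=d^{-1/2}\tanh(x_i/(s^2\sqrt d))$. Let $\bm\mu=\E[\mb y\mid\mb x,l]$. Since $|\tanh t|\le|t|$,
\[
\E\|\bm\mu\|^2\le\frac{1/d+s^2}{ds^4}=\theta^2+\theta .
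\]
Even when $l$ is known, the least mean squared error is $1-\E\|\bm\mu\|^2$. This proves part~i.

Let $\mb y,\mb y'$ be independent points with label $l$. The $\chi^2$-divergence of the law of $\mb x$ given $l$ from $\mathcal N(\mb 0,s^2\mb I)$ equals
\[
\E e^{\ip{\mb y}{\mb y'}/s^2}-1\le e^{d\theta^2/2}-1\le d\theta^2\qquad\text{if }\theta\sqrt d\le1 .
\]
Here we used $\E e^{t\ip{\mb y}{\mb y'}}\le e^{t^2/(2d)}$, which holds both for random signs and for the uniform distribution on the sphere. The total variation distance is thus at most $\theta\sqrt d/2$. Consequently, any nonnegative functions $f_1,\dots,f_L$ with sum at most one satisfy $\E f_l(\mb x)\le1/L+\theta\sqrt d/2$. Taking indicators proves part~iii.

For part~ii, take $f_l=\ip{\mb P_{\hat S}}{\mb P_l}/d$. Since $\E[\mb y\mb y^T\mid\mb x,l]\preceq\mb P_l/d+\bm\mu\bm\mu^T$,
\[
\E\|\mb P_{\hat S}\mb y\|^2\le1/L+\theta\sqrt d/2+\theta+\theta^2\le1/L+3\theta\sqrt d .
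\]
As $\|\mb y\|=1$, this proves part~ii. \qed

\section*{Appendix C: Proof of Thm.~\ref{thm:cluster}}

Put
\[
\delta=\nu^2r/d,\qquad\lambda=\delta/(2d),\qquad\beta=\epsilon w^2/(10m),\qquad s^2=\sigma_*^2/m,\qquad b=\sqrt{5r}.
\]
Then $\epsilon=\lambda r/8\le\delta/16$. Taking traces in \eqref{eq:sep} gives $|\X_l|\ge wN$ and hence $L\le1/w$. We use the identity
\begin{equation}\label{eq:proj}
\|\mb P_S-\mb P_l\|^2=\dim S-d_l+2\ip{\mb P_l}{\mb I-\mb P_S}.
\end{equation}

Add independent noise to bring the variance per coordinate to $s^2/4$, and split each point into four views of covariance $s^2\mb I$. A view $\mb v$ \emph{fits} $S$ if $1-\ip{\mb P_S}{\mb v\mb v^T-s^2\mb I}\le3\delta/4$. The algorithm is as follows.
\begin{enumerate}
\item Run TSF on the first views, with parameters $\epsilon,\beta,\eta,\lambda$. Keep $j$ if its second view fits $\hat S_j$.
\item Define the distance of kept indices $i,j$ as $\|\mb P_{\hat S_i}-\mb P_{\hat S_j}\|$. Call a kept index central if at least $wN/2$ kept indices lie within $2b$ of it. Join central indices at distance at most $6b$, and let $\mathcal C_1,\mathcal C_2,\dots$ be the connected components.
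\item With the third views $\mb v_j$, form $\hat{\bm\Sigma}_l=N^{-1}\sum_{j\in\mathcal C_l}(\mb v_j\mb v_j^T-s^2\mb I)$. Let $\tilde S_l$ be the span of its eigenvectors with eigenvalue above $w/2$.
\item Assign each $j\in[N]$ to a subspace of least dimension among the $\tilde S_l$ that its fourth view fits. If there is none, declare $j$ an outlier.
\end{enumerate}

\paragraph*{Step 1: The fit tests are accurate.}
Each test uses noise that is independent of the subspace being tested. For a subspace $S$ of dimension at most $d$, apply \eqref{eq:tail} with $\tau=s$ and $u=3\log N$. Since $s^2\le\epsilon^2/(100\sqrt d\log N)$, the test statistic is within $\epsilon$ of $\dist^2(\mb y_j,S)$ except with probability $4N^{-3}$. There are at most $2N^2$ tests. We assume from now on that all those with $\dim S\le d$ are accurate.

\paragraph*{Step 2: Wrong subspaces are far away.}
Call a subspace $S$ of dimension at most $d$ \emph{wrong} for $j$ if $j\in\mathcal O$, or if $j\in\X_l$ and $\ip{\mb P_l}{\mb I-\mb P_S}>2r$. We claim that every fixed wrong $S$ satisfies
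\begin{equation}\label{eq:wrong}
\PP[\dist^2(\mb y_j,S)\le\delta]\le e^{-r}.
\end{equation}
For outliers this holds because $\delta\le\nu^2$. For $j\in\X_l$, the compression of $\mb I-\mb P_S$ to $S_l$ has at most $d$ eigenvalues, all in $[0,1]$, with sum above $2r$. At least $r$ of them are therefore at least $r/d$. If $E$ is spanned by $r$ corresponding eigenvectors, then $\dist^2(\mb y_j,S)\ge(r/d)\|\mb P_E\mb y_j\|^2$, and \eqref{eq:wrong} follows.

The subspace $\hat S_j$ depends on $\mb y_j$, but only through the first view of $j$. Let $\mathcal A_j$ be the event that $\hat S_j$ is wrong for $j$ and $\dist^2(\mb y_j,\hat S_j)\le\delta$. Let $\PP_0$ be the law under which that view is replaced by an independent $\mathcal N(\mb 0,s^2\mb I)$ vector. Under $\PP_0$, $\hat S_j$ is independent of $\mb y_j$, so $\PP_0[\mathcal A_j]\le e^{-r}$. The likelihood ratio $\mathrm d\PP/\mathrm d\PP_0$ has second moment $e^{1/s^2}$ under $\PP_0$, which is at most $e^{r/2}$ by \eqref{eq:cond2}. Cauchy--Schwarz gives $\PP[\mathcal A_j]\le e^{-r/4}$.

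Since $r\ge2/s^2\ge200\log N$, a union bound shows that, except with probability $1/N$,
\begin{equation}\label{eq:far}
\dist^2(\mb y_j,S)>\delta\quad\text{for all $j$ and all }S\in\{\hat S_j,S_1,\dots,S_L\}\text{ that are wrong for }j .
\end{equation}
Assume \eqref{eq:far}. In particular, no outlier is kept.

\paragraph*{Step 3: The components.}
Apply Thm.~\ref{thm:main} conditionally on the $\mb y_j$; its sample size condition follows from \eqref{eq:cond2} if $C_1\ge3C$. Call $j\in\X_l$ \emph{good} if $\cost(\mb y_j,\hat S_j)\le\lambda d_l+\epsilon$. Except with probability $\beta$, at most $L\beta N\le\epsilon wN/10$ inliers are not good.

A good $j\in\X_l$ has $\dist^2(\mb y_j,\hat S_j)\le9\delta/16$ and $\dim\hat S_j\le d_l+r/8$. It is therefore kept, and by \eqref{eq:far} its subspace is not wrong. Now \eqref{eq:proj} gives $\|\mb P_{\hat S_j}-\mb P_l\|\le b$. Each $\X_l$ contains at least $wN/2$ good indices, so every good index is central.

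Conversely, every central index has a good index within $2b$, and so its projector is within $3b$ of some $\mb P_l$. By \eqref{eq:sep}, distinct $\mb P_l$ are more than $12b$ apart. Hence there are exactly $L$ components. After relabeling, $\mathcal C_l$ and $\X_l$ differ only in inliers that are not good.

\paragraph*{Step 4: Exact recovery.}
Let $\bm\Sigma_l=N^{-1}\sum_{j\in\X_l}\E[\mb y_j\mb y_j^T]$. The difference $\hat{\bm\Sigma}_l-\bm\Sigma_l$ has three parts. The difference between $\mathcal C_l$ and $\X_l$ contributes at most $\epsilon w/10$ in norm. The fluctuation of $N^{-1}\sum_{j\in\X_l}\mb y_j\mb y_j^T$ has mean squared norm at most $1/N$. The noise of the third views is independent of $\mathcal C_l$, and its contribution has mean squared norm at most $m^2/N$. By Markov's inequality, except with probability $200Lm^2/(\epsilon^2w^2N)$,
\[
\|\hat{\bm\Sigma}_l-\bm\Sigma_l\|_{2\to2}\le\epsilon w/2\qquad\text{for all }l .
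\]
The matrix $\bm\Sigma_l$ has range $S_l$, and its nonzero eigenvalues are at least $w$. Weyl's inequality gives $\dim\tilde S_l=d_l$. Moreover, $(\mb I-\mb P_l)\hat{\bm\Sigma}_l=(\mb I-\mb P_l)(\hat{\bm\Sigma}_l-\bm\Sigma_l)$, and the eigenvalues of $\hat{\bm\Sigma}_l$ on $\tilde S_l$ exceed $w/2$. Thus
\[
\|\mb P_{\tilde S_l}-\mb P_l\|_{2\to2}=\|(\mb I-\mb P_l)\mb P_{\tilde S_l}\|_{2\to2}\le\epsilon .
\]

It follows that the fourth view of every $j\in\X_l$ fits $\tilde S_l$. Conversely, if the fourth view of any $j$ fits $\tilde S_{l'}$, then $\dist^2(\mb y_j,S_{l'})\le3\delta/4+2\epsilon<\delta$, so $S_{l'}$ is not wrong for $j$ by \eqref{eq:far}. Outliers therefore fit no subspace. If $j\in\X_l$ fitted $\tilde S_{l'}$ with $l'\ne l$ and $d_{l'}\le d_l$, then \eqref{eq:proj} would give $\|\mb P_{l'}-\mb P_l\|^2\le4r$, contrary to \eqref{eq:sep}. Every index is thus assigned correctly. The total failure probability is at most $\beta+9/N+200Lm^2/(\epsilon^2w^2N)$, which is below $1/m$ for $C_1$ large enough. \qed

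\end{document}
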